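# Fine/coarse coarsening for algebraic multilevel methods with pointwise relaxation: a hardness theorem

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Algebraic multigrid and multilevel methods of classical type are built from fine/coarse partitionings and sparse interpolation matrices. We prove that finding good ones is NP-hard, with the largest possible gap. For symmetric positive definite matrices of order $n$, with boundedly many non-zeros per row and condition number $O(n^2)$, it is NP-hard to distinguish two cases. In the first, one coarsening step gives a preconditioner with $O(n)$ non-zeros and bounded condition number. In the second, every diagonally scaled hierarchical basis preconditioner and every approximate Cholesky factorization, in any ordering, either has $\Omega(n^2)$ non-zeros or reduces the condition number by at most a constant times its average number of non-zeros per row. With a larger polynomial condition number, the hardness extends to Galerkin multigrid cycles with pointwise relaxation, under a bound on the scaled interpolation weights if coarse unknowns are relaxed too. For block seven-point matrices on three-dimensional grids, the gap is between linear storage and that of nested dissection. The results do not cover block smoothers or prolongations that are not of fine/coarse form.

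KEY WORDS: algebraic multigrid; multilevel; coarsening; C.B.S. constant; NP-hardness

## 1. INTRODUCTION

Algebraic multigrid (AMG) and multilevel methods aim to solve a sparse symmetric positive definite system

$$A\mathbf u=\mathbf b \tag{1}$$

of order $n$ at a cost proportional to $n$, from the matrix alone [1–4]. In their classical form, the unknowns are split into a fine set $F$ and a coarse set $C$, and an interpolation matrix $J$ is chosen. The construction is then repeated on the coarse matrix

$$p^TAp,\qquad p=\begin{pmatrix}J\\ I\end{pmatrix} \tag{2}$$

Notay [5] compared five two-level schemes built in this way: AMG, three hierarchical basis schemes (HBBD, HBBF and HBMG), and block factorization (MBF). He found that, in a black box setting, they need the same two properties. The block $A_{FF}$ must be well conditioned, and the C.B.S. constant $\hat\gamma$ of the splitting must stay away from 1. What matters is therefore the choice of $F$ and $J$, which [5] takes as given.

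Here we ask whether this choice can be made automatically. If a matrix has an excellent hierarchy, can a polynomial time set-up find at least a useful one?

Unless P = NP, it cannot. We construct matrices $A=I+\theta H^TH$, where $H$ is sparse with entries $0,\pm1$ and $\theta\ge1$ is arbitrary, for which it is NP-hard to distinguish the following cases (Theorem 4).

* One partitioning, with a bounded interpolation stencil, meets both conditions of [5] and leaves a well conditioned coarse matrix.
* Every preconditioner $B=X^T\Delta X$, with $\Delta$ diagonal and $X$ a permuted triangular matrix with $sn\le\beta n^2$ non-zeros, satisfies $\kappa(B^{-1}A)\ge\beta\theta/s$.

Here $\beta>0$ is an absolute constant and $\kappa(A)=O(\theta)$. The second case includes diagonally scaled hierarchical bases with any number of levels. In terms of the usual work estimate for conjugate gradients, it says for $\theta\le n^2$ that no preconditioner of this form gains more than a constant factor over $B=I$. We deduce corresponding results for Galerkin cycles with pointwise relaxation, under a bound on the scaled weights in the case of AMG (Corollary 7), and for three-dimensional grids (Theorem 8).

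Several earlier works bear on the question. Compatible relaxation and optimal interpolation provide ways to assess a partitioning [6–8]. For diagonally dominant matrices, approximate Cholesky factors of linear size always exist and can be found in polynomial time [9].

On the negative side, MacLachlan and Saad [10] observed that finding the largest $F$ with a diagonally dominant block $A_{FF}$ is NP-complete. Finding a smallest Bayesian network, which is a related ordering problem, is NP-hard [11]. These results concern exact optima. Minimizing fill is NP-complete [12] and has no polynomial time approximation scheme unless P = NP [13]. That problem depends only on the sparsity pattern, however, and for bounded degree the size of the factor can be approximated within a polylogarithmic factor [14]. To our knowledge, no gap growing with $n$ was known for the coarsening problem.

Section 2 describes the schemes. Section 3 contains the construction and its analysis, and Section 4 some concluding remarks.

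### 1.1. Notation

The number of non-zero entries of $X$ is $\operatorname{nnz}(X)$. The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_A$ is the energy norm, and $\boldsymbol\delta_i$ is the $i$th unit vector. We write $\kappa=\lambda_{\max}/\lambda_{\min}$. The letters $K$ and $\beta\le1$ denote positive absolute constants, and within proofs $K$ may change from line to line. 'Bounded' means bounded by an absolute constant. Algorithms read and write rational numbers.

## 2. MULTILEVEL SCHEMES

### 2.1. Hierarchies

A *hierarchy* $\mathcal H$ consists of sets

$$\{1,\dots,n\}=C_0\supsetneq C_1\supsetneq\dots\supsetneq C_L$$

and of matrices $J_\ell$ that interpolate from $C_{\ell+1}$ to $F_\ell=C_\ell\setminus C_{\ell+1}$. Let $p_\ell$ be the prolongation (2) built from $J_\ell$, and set

$$P_\ell=p_0\cdots p_{\ell-1},\qquad A_\ell=P_\ell^TAP_\ell,\qquad D_\ell=\operatorname{diag}(A_\ell)$$

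with $P_0=I$. The set $C_L$ may be empty. Otherwise, systems with $A_L$ are solved by a Cholesky factorization in some ordering.

The *size* $|\mathcal H|$ is $n$ plus the number of non-zeros in all the $J_\ell$ and in this Cholesky factor. The coarse matrices are not counted. No restriction is placed on the number of levels, the coarsening rate or the interpolation pattern.

We denote by $\hat\gamma_\ell$ the C.B.S. constant on level $\ell$. It is the cosine of the $A_\ell$-angle between the vectors supported on $F_\ell$ and the range of $p_\ell$, and is 0 if $C_{\ell+1}$ is empty. The conditioning of the fine blocks is measured by

$$\Lambda=\max_{\ell<L}\ 1/\lambda_{\min}\big(D_{\ell,FF}^{-1}A_{\ell,FF}\big)$$

with $\Lambda=1$ if $L=0$.

### 2.2. Hierarchical basis and block factorization preconditioners

We call $B$ a *triangular preconditioner* if

$$B=X^T\Delta X \tag{3}$$

where $\Delta$ is positive diagonal, and $X$ is non-singular and triangular after a symmetric permutation. Every approximate Cholesky factorization has this form. So has the multilevel HBBD preconditioner with diagonal scaling, defined by

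$$\mathbf u^TB_{\mathcal H}\mathbf u=\sum_{\ell<L}\|\mathbf u_{F_\ell}-J_\ell\mathbf u_{C_{\ell+1}}\|_{D_{\ell,FF}}^2+\|\mathbf u_{C_L}\|_{A_L}^2 \tag{4}$$

for which $\operatorname{nnz}(X)\le|\mathcal H|$.

Let $\pi_{\ell,i}$ and $\pi_L$ be the $A$-orthogonal projectors onto the span of $P_\ell\boldsymbol\delta_i$ and the range of $P_L$, respectively. Then

$$B_{\mathcal H}^{-1}A=\sum_{\ell<L}\sum_{i\in F_\ell}\pi_{\ell,i}+\pi_L,\qquad \operatorname{tr}(B_{\mathcal H}^{-1}A)=n \tag{5}$$

We measure the quality of $\mathcal H$ by

$$\tau(\mathcal H)=1/\lambda_{\min}(B_{\mathcal H}^{-1}A)$$

This is a multilevel version of the measure $\tau$ of classical AMG theory [5, Equation (36)]. By (5), $\tau(\mathcal H)\le\kappa(B_{\mathcal H}^{-1}A)$.

The formulas in [5, Section 2] show that the V cycles of HBBD, HBBF, HBMG and MBF all have the form (4), with other blocks $Q_\ell$ in place of $D_{\ell,FF}$ and possibly non-Galerkin coarse matrices. For the last three, $J_\ell$ must then be read as the effective interpolation, for instance $-Q_\ell^{-1}A_{\ell,FC}$ for MBF. If each $Q_\ell$ lies between a positive diagonal matrix and $\chi$ times that matrix, a lower bound on the condition number for (3) carries over with the loss of a factor $\chi$.

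### 2.3. Multigrid cycles

A *cycle* is an iteration whose error propagation matrix $E$ is a product of factors $I-T$. In each factor, either $T=\pi_L$, or

$$T=\omega\sum_{i\in S}\pi_{\ell,i},\qquad \ell<L,\quad S\subset C_\ell,\quad 0<\omega\le\tfrac32,\quad \lambda_{\max}(T)\le\tfrac32$$

This covers Galerkin V and W cycles with Gauss–Seidel or suitably damped Jacobi smoothing. We say that the cycle is of *HBMG type* if always $S\subset F_\ell$, and of *AMG type* in general. We denote by $\nu$ the largest number of times that any one projector is used.

The two-level lower bound for AMG in [5, Theorem 12] involves the size of the diagonally scaled interpolation, and ours does too. Let

$$\tilde J_\ell=D_{\ell,FF}^{1/2}J_\ell D_{\ell,CC}^{-1/2},\qquad \mu_\ell=1+\max(\|\tilde J_\ell\|_1,\|\tilde J_\ell\|_\infty)\quad(\ell<L)$$

Let $\mu_L=\lambda_{\max}(D_L^{-1}A_L)^{1/2}$, or $\mu_L=1$ if $C_L$ is empty, and put $\mu=\mu_0\cdots\mu_L$. With $O(\log n)$ levels and bounded $\mu_0,\dots,\mu_{L-1}$, one has $\mu=n^{O(1)}$.

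## 3. THEORETICAL ANALYSIS

### 3.1. A necessary condition of convergence

We first show that a large $\tau(\mathcal H)$ rules out the conditions of [5], and also rules out fast cycles.

*Lemma 1*

Let $A$ be symmetric positive definite, let $\mathcal H$ be a hierarchy and let $\tau=\tau(\mathcal H)$. Then:

(1) $\tau\le(L+1)\,\Lambda\prod_{\ell<L}(1-\hat\gamma_\ell^2)^{-1}$.

(2) Every cycle of HBMG type satisfies $\|E\|_A^2\ge1-12\nu/\tau$.

(3) Every cycle of AMG type satisfies $\|E\|_A^2\ge1-12\nu(L+1)^2\mu^2/\tau$.

*Proof*

By the strengthened C.B.S. inequality, both $\|\mathbf u_{F_\ell}-J_\ell\mathbf u_{C_{\ell+1}}\|_{A_{\ell,FF}}^2$ and $\|\mathbf u_{C_{\ell+1}}\|_{A_{\ell+1}}^2$ are at most $(1-\hat\gamma_\ell^2)^{-1}\|\mathbf u_{C_\ell}\|_{A_\ell}^2$. Using this repeatedly in (4) gives the first statement.

By (5), there is a vector $\mathbf x$ with $\|\mathbf x\|_A=1$ and

$$\sum_{\ell<L}\sum_{i\in F_\ell}\|\pi_{\ell,i}\mathbf x\|_A^2+\|\pi_L\mathbf x\|_A^2=1/\tau \tag{6}$$

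The second statement then follows from Lemma A.1 of Appendix A.

For the third, let $\mathbf r_\ell=D_\ell^{-1/2}P_\ell^TA\mathbf x$. Its entries have absolute values $\|\pi_{\ell,i}\mathbf x\|_A$. From $P_{\ell+1}=P_\ell p_\ell$ we get

$$\mathbf r_{\ell,C}=D_{\ell,CC}^{-1/2}D_{\ell+1}^{1/2}\mathbf r_{\ell+1}-\tilde J_\ell^T\mathbf r_{\ell,F}$$

The triangle inequality, applied to the columns of $p_\ell$, gives $D_{\ell+1}^{1/2}\le\mu_\ell D_{\ell,CC}^{1/2}$. Also $\|\tilde J_\ell\|\le\mu_\ell-1$. Hence

$$\|\mathbf r_\ell\|\le\mu_\ell\big(\|\mathbf r_{\ell,F}\|+\|\mathbf r_{\ell+1}\|\big),\qquad \|\mathbf r_L\|\le\mu_L\|\pi_L\mathbf x\|_A$$

With (6), this yields $\|\mathbf r_\ell\|^2\le(L+1)\mu^2/\tau$ for every $\ell$. Sum over the levels and apply Lemma A.1. □

### 3.2. Two known results

A *constraint system* consists of $m$ constraints on finite-valued variables. Each constraint involves some of the variables and lists the assignments to them that it accepts. We call these its *options*. The following result comes from the PCP theorem [15] and parallel repetition [16], applied to formulas with bounded occurrence as in [17, Section 2].

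*Theorem 2*

For every $\eta>0$ there are an integer $k$ and a polynomial time algorithm that maps each Boolean formula $\varphi$ to a constraint system with the following properties. Each constraint has between 2 and $k$ options, and shares variables with at most $k$ other constraints. If $\varphi$ is satisfiable, some assignment satisfies all $m$ constraints. Otherwise, no assignment satisfies more than $\eta m$ of them.

By taking disjoint copies, we may assume that $m$ exceeds any given constant. We also need the lossless expanders of Capalbo, Reingold, Vadhan and Wigderson [18].

*Theorem 3*

There is an absolute constant $\alpha\in(0,1]$ with the following property. For every integer $t\ge1$ there is an integer $d\ge20$ such that, for all large $m$, one can construct in polynomial time sets $\mathcal N(e)\subset\{1,\dots,m\}$, $1\le e\le tm$, of at most $d$ elements each. Every element lies in at most $2td$ of these sets, and $\mathcal N(R)=\bigcup_{e\in R}\mathcal N(e)$ satisfies

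$$|\mathcal N(R)|\ge\tfrac{39}{40}\,d\,|R|\qquad\text{whenever }|R|\le\alpha m/d \tag{7}$$

In [18, Section 7], the result is stated for bipartite graphs whose sides have sizes that are powers of two. The left degree $d$ depends only on $\varepsilon$ and on the ratio of the sides. With $M$ right vertices, left sets of size up to $\Omega(\varepsilon M/d)$ expand by the factor $(1-\varepsilon)d$, the implied constant being absolute.

To obtain the form above, take $\varepsilon=1/40$ and $m/4<M\le m/2$, and discard superfluous left vertices. Two left vertices share a neighbour, which forces $d\ge20$. Then split the right vertices of degree above $2td$. This adds at most $m/2$ vertices and preserves (7).

### 3.3. The matrices

Fix $\eta=\alpha/48$ and let $k$ be given by Theorem 2. Put $q=\lceil3/\eta\rceil$, and let $d$ be given by Theorem 3 with $t=qk^3$. All these numbers are absolute constants.

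Consider the constraint system associated with $\varphi$. As in [19], two options of different constraints are *in conflict* if they give different values to some variable. We join each conflicting pair by $q$ parallel *links*. An option is an end of at most $qk^2$ links, and there are at most $tm$ links in all. Theorem 3 thus assigns a set of constraints $\mathcal N(e)$ to each link $e$.

There is one unknown $u_o$ for each option $o$, and one unknown $u_{e,o}$ for each link $e$ and each of its two ends $o$. Their number $n$ satisfies $m\le n\le Km$. The *group* of $o$ consists of $u_o$ and all the $u_{e,o}$. The groups partition the unknowns, and we write

$$s_o(\mathbf u)=u_o+\sum_{e\ni o}u_{e,o}$$

for the group sums.

Let $o_j$ be the first option of constraint $j$. The rows of $H$ are the linear forms

$$s_o(\mathbf u)-s_{o_j}(\mathbf u)\qquad\text{for each } j \text{ and each option } o\ne o_j \text{ of } j \tag{8}$$

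and

$$h_e(\mathbf u)=u_{e,o}+u_{e,o'}-\sum_{j\in\mathcal N(e)}s_{o_j}(\mathbf u)\qquad\text{for each link } e \text{ with ends } o,o' \tag{9}$$

The entries of $H$ are $0,\pm1$. Every row and column has boundedly many non-zeros, and no column vanishes.

For each link $e$, fix one end $o$ and let $\mathbf f_e=\boldsymbol\delta_{e,o}-\boldsymbol\delta_o$. All group sums of $\mathbf f_e$ vanish. Hence

$$h_e(\mathbf f_e)=1,\quad\text{and every other row of } H \text{ vanishes on }\mathbf f_e \tag{10}$$

The idea is as follows. On the kernel of $H$, each constraint carries one value, which can be read from any of its groups provided that the whole group is known. A coarse set containing two conflicting groups also sees, through (9), many sums of these values. Such sums are linearly dependent, but by expansion almost none of the dependencies are sparse.

*Theorem 4 (hardness of coarsening)*

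There are absolute constants $K,\beta>0$ such that the following holds. Let $H$ be the matrix constructed above, in polynomial time, from a Boolean formula $\varphi$. Let $\theta\ge1$ and

$$A=I+\theta H^TH$$

so that $\kappa(A)\le K\theta$. Then:

(1) If $\varphi$ is satisfiable, there is a hierarchy $\mathcal H$ with $L=2$ and $C_2=\emptyset$ such that $J_0$ has at most $K$ non-zeros per row and column, and

$$\kappa(A_{FF}),\ \kappa(A_1),\ \mu,\ \kappa(B_{\mathcal H}^{-1}A)\le K,\qquad\hat\gamma_0^2\le\frac1{1+\beta\theta}$$

(2) If $\varphi$ is not satisfiable, every triangular preconditioner (3) with $\operatorname{nnz}(X)\le\beta n^2$ satisfies

$$\kappa(B^{-1}A)\ \ge\ \frac{\operatorname{tr}(B^{-1}A)}{n\,\lambda_{\min}(B^{-1}A)}\ \ge\ \frac{\beta\,\theta\,n}{\operatorname{nnz}(X)} \tag{11}$$

In particular, every hierarchy with $|\mathcal H|\le\beta n^2$ has $\tau(\mathcal H)\ge\beta\theta n/|\mathcal H|$.

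The two parts are proved in the next two subsections.

### 3.4. Analysis of the satisfiable case

*Proof of Theorem 4(1)*

A satisfying assignment selects one option of each constraint, and no link joins two selected options. Let $C$ contain the groups of the selected options, together with one unknown of each link that has no selected end. Then $F$ consists of exactly one unknown of every link, and of the $u_o$ for unselected $o$. Thus, writing $H=(H_F\ \ H_C)$, the block $H_F$ is square.

The following procedure recovers $\mathbf u_F$ from $\mathbf u_C$ and $H\mathbf u$.

**Algorithm 1** (*Interpolation from a satisfying assignment*)

1. Compute the sums of the selected groups from $\mathbf u_C$.
2. Compute all other group sums from (8).
3. Compute the missing unknown of each link from (9).
4. For unselected $o$, set $u_o=s_o-\sum_{e\ni o}u_{e,o}$.

Each step is a linear map with bounded entries and boundedly many non-zeros per row and column. Hence $H_F$ is invertible, and both $H_F^{-1}$ and $J_0=-H_F^{-1}H_C$ have these properties too. In particular, their norms are bounded.

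Since $Hp_0=0$, we have

$$A_{FF}=I+\theta H_F^TH_F,\qquad A_1=I+J_0^TJ_0,\qquad A_{FC}+A_{FF}J_0=J_0$$

Thus $\theta^{-1}A_{FF}$ and $A_1$ are spectrally equivalent to the identity. Moreover, $\|J_0\mathbf v\|\le\|\mathbf v\|_{A_1}$, so

$$\hat\gamma_0^2\le1/\lambda_{\min}(A_{FF})\le1/(1+\beta\theta)$$

Both $\mathbf u^TB_{\mathcal H}\mathbf u$ and

$$\mathbf u^TA\mathbf u=\|\mathbf u\|^2+\theta\|H_F(\mathbf u_F-J_0\mathbf u_C)\|^2$$

are within constant factors of $\|\mathbf u_C\|^2+\theta\|\mathbf u_F-J_0\mathbf u_C\|^2$. This bounds $\kappa(B_{\mathcal H}^{-1}A)$. Finally, all diagonal entries of $A$ lie between $\theta$ and $K\theta$, so $\mu$ is bounded. □

The corresponding V cycles converge uniformly. Let $T_0$ and $T_1$ be Jacobi steps on the two levels, with a fixed damping $\omega$ such that their eigenvalues are at most 1. The step $T_0$ may relax $F$ only or all unknowns. With $\mathbf x_1=(I-T_0)\mathbf x$, the squared energy norm of the error decreases by at least

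$$(T_0\mathbf x,\mathbf x)_A+(T_1\mathbf x_1,\mathbf x_1)_A\ \ge\ \tfrac13\big((T_0+T_1)\mathbf x,\mathbf x\big)_A\ \ge\ \frac{\omega}{3\tau(\mathcal H)}\|\mathbf x\|_A^2$$

### 3.5. Analysis of the unsatisfiable case

We start with a property of expanding matrices. Its proof is the $\ell_1$ argument of Berinde *et al.* [20], followed by duality.

*Lemma 5*

Let $d\ge20$, and let $M$ have entries $0,\pm1$ and at most $d+2$ non-zeros per row. Assume that, for every $r$, any $r$ rows have non-zeros in at least $\frac34dr$ columns. Then, for every $\mathbf z$ with $\|\mathbf z\|_\infty\le1$, the system $M\mathbf t=\mathbf z$ has a solution with $\|\mathbf t\|_\infty\le1$.

*Proof*

Given $\mathbf y$, order the rows so that $|y_1|\ge|y_2|\ge\cdots$. Let $a_i$ be the number of columns whose first non-zero is in row $i$. The triangle inequality in each column gives

$$\|M^T\mathbf y\|_1\ge\sum_i\big(a_i-(d+2-a_i)\big)|y_i|$$

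The first $r$ coefficients on the right add up to at least $(d/2-2)r\ge r$. Summation by parts yields $\|M^T\mathbf y\|_1\ge\|\mathbf y\|_1$.

The left-hand side is the support function of the compact convex set $\{M\mathbf t:\|\mathbf t\|_\infty\le1\}$. The right-hand side is that of the cube $\|\mathbf z\|_\infty\le1$. Hence the first set contains the second. □

Let $C$ be a set of unknowns. Call an option *open* if its whole group lies in $C$, and a constraint *open* if one of its options is open.

The next lemma is the main step. It produces many vectors that agree with a kernel vector of $H$ on every small subset of $C$, yet cannot be extended from $C$ with low energy. The removal of a largest non-expanding set in its proof is a standard device in proof complexity; see, e.g. [21].

*Lemma 6*

Let $\varphi$ be unsatisfiable, and let $C$ have exactly $\lceil2\eta m\rceil$ open constraints. Put $\sigma=\alpha/(2dqk^2)$. There is a set $\mathcal L$ of at least $2m$ links such that the vectors

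$$\mathbf u(\mathbf z)=\sum_{e\in\mathcal L}z_e\mathbf f_e$$

have the following properties.

(1) Assume that

$$\sum_{e\in\mathcal L:\ j\in\mathcal N(e)}z_e=0\qquad(j=1,\dots,m) \tag{12}$$

Then $\|H\mathbf w\|\ge\|\mathbf z\|$ for every $\mathbf w$ that agrees with $\mathbf u(\mathbf z)$ on $C$.

(2) Assume that $\|\mathbf z\|_\infty\le1$, and let $S\subset C$ with $|S|\le\sigma m$. Then some $\mathbf v$ agrees with $\mathbf u(\mathbf z)$ on $S$ and satisfies

$$H\mathbf v=0,\qquad\|\mathbf v\|^2\le K|S|$$

*Proof*

Let $U$ be the set of constraints that are not open. For large $m$, its complement has at most $3\eta m$ elements. For $j\in U$, choose an unknown outside $C$ in each group of $j$, and let $\mathbf g_j$ be the sum of the corresponding unit vectors.

The vector $\mathbf g_j$ vanishes on $C$. All group sums of $j$ equal 1 on it and all other group sums equal 0, so the rows (8) vanish on it. Moreover, $h_e(\mathbf g_j)\in\{0,\pm1\}$. Unless $j$ is the constraint of one of the two ends of $e$, this value is $-1$ for $j\in\mathcal N(e)$ and 0 otherwise.

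For a set $R$ of links, define

$$\mathcal N'(R)=\{j\in U:\ h_e(\mathbf g_j)\ne0\text{ for some }e\in R\}$$

By (7) and $d\ge20$,

$$|\mathcal N'(R)|\ge|\mathcal N(R)|-2|R|-3\eta m\ge\tfrac78d|R|-3\eta m\qquad\text{if }|R|\le\alpha m/d \tag{13}$$

Let $R_0$ be a largest set of links with $|R_0|\le\alpha m/d$ and $|\mathcal N'(R_0)|\le\frac34d|R_0|$. The empty set satisfies these conditions, so $R_0$ exists. By (13),

$$|R_0|\le24\eta m/d=\alpha m/(2d)$$

The maximality of $R_0$ therefore implies

$$|\mathcal N'(R)\setminus\mathcal N'(R_0)|\ge\tfrac34d|R|\qquad\text{if }R\cap R_0=\emptyset,\ |R|\le\alpha m/(2d) \tag{14}$$

Now choose one open option of each open constraint. At least $\eta m$ pairs of them are in conflict. Otherwise, deleting one option from each such pair would leave more than $\eta m$ mutually consistent options, contrary to Theorem 2. Hence at least $q\eta m\ge3m$ links have two open ends. Let $\mathcal L$ consist of those that are not in $R_0$. Then $|\mathcal L|\ge2m$.

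For the first property, note that both unknowns of a link $e\in\mathcal L$ lie in $C$. Hence $w_{e,o}+w_{e,o'}=z_e$. By (9) and (12),

$$\sum_{e\in\mathcal L}z_eh_e(\mathbf w)=\|\mathbf z\|^2$$

and the Cauchy–Schwarz inequality gives the claim.

For the second property, set $z_e=0$ for $e\notin\mathcal L$. Let $R$ be the set of links having an end whose group meets $S$. Then $|R|\le qk^2|S|\le\alpha m/(2d)$. By (14), Lemma 5 applies to the matrix

$$\big(h_e(\mathbf g_j)\big),\qquad e\in R\setminus R_0,\quad j\in\mathcal N'(R\setminus R_0)\setminus\mathcal N'(R_0)$$

It provides a vector $\mathbf y=\sum_jt_j\mathbf g_j$, with $|t_j|\le1$ and at most $(d+2)|R|$ terms, such that

$$h_e(\mathbf y)=-z_e\qquad\text{for }e\in R\setminus R_0$$

This equality also holds for $e\in R_0$, where both sides vanish. Set

$$\mathbf v=\mathbf y-\sum_eh_e(\mathbf y)\,\mathbf f_e$$

the sum being over all links.

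By (10), $H\mathbf v=0$. Next, $\mathbf y$ vanishes on $S$, and so does $\mathbf f_e$ for every $e\notin R$. Thus $\mathbf v=\mathbf u(\mathbf z)$ on $S$. Finally, the map $\mathbf t\mapsto\mathbf v$ has bounded entries and boundedly many non-zeros per row and column. Therefore $\|\mathbf v\|^2\le K\|\mathbf t\|^2\le K|S|$. □

*Proof of Theorem 4(2)*

Absorb $\Delta^{1/2}$ into $X$, and scale $B$ so that $\lambda_{\min}(B^{-1}A)=1$. Then

$$\|X\mathbf v\|^2\le\mathbf v^TA\mathbf v\qquad\text{for all }\mathbf v \tag{15}$$

Number the unknowns so that $X$ is lower triangular. Adding one unknown to a set opens at most one constraint. Hence some initial segment $C$ has exactly $\lceil2\eta m\rceil$ open constraints. We apply Lemma 6 to this set.

Let $\mathbf w(\mathbf z)$ agree with $\mathbf u(\mathbf z)$ on $C$ and satisfy $(X\mathbf w(\mathbf z))_i=0$ for $i\notin C$. This vector is obtained by forward substitution and depends linearly on $\mathbf z$.

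Call a row of $X$ *long* if it has more than $\sigma m$ non-zeros. For $\beta$ small enough, $\operatorname{nnz}(X)\le\sigma m^2/4$, so there are at most $m/4$ long rows.

Let $\vartheta=\operatorname{tr}(B^{-1}A)$. At most $m/4$ eigenvalues of $B^{-1}A$ exceed $4\vartheta/m$. Hence

$$\mathbf w^TA\mathbf w\le\frac{4\vartheta}{m}\|X\mathbf w\|^2 \tag{16}$$

on a subspace $\mathcal Y$ of codimension at most $m/4$.

We impose on $\mathbf z$ the conditions (12), the condition $\mathbf w(\mathbf z)\in\mathcal Y$, and the vanishing of all long rows on $\mathbf w(\mathbf z)$. These are at most $3m/2$ linear conditions on at least $2m$ variables. They define a subspace of dimension at least $m/2$.

Let $\mathbf z$ be a vertex of the intersection of this subspace with the cube $\|\mathbf z\|_\infty\le1$. At least $m/2$ of its entries are $\pm1$. Writing $\mathbf w=\mathbf w(\mathbf z)$, Lemma 6(1) gives

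$$\mathbf w^TA\mathbf w\ge\theta\|\mathbf z\|^2\ge\theta m/2 \tag{17}$$

Only the rows $i\in C$ that are not long contribute to $X\mathbf w$. The support $S_i$ of such a row lies in $C$, by triangularity. Let $\mathbf v^{(i)}$ be the vector given by Lemma 6(2) for $S_i$. Since $H\mathbf v^{(i)}=0$, inequality (15) yields

$$(X\mathbf w)_i^2=(X\mathbf v^{(i)})_i^2\le\|\mathbf v^{(i)}\|^2\le K|S_i|$$

Summing over $i$, we obtain

$$\|X\mathbf w\|^2\le K\operatorname{nnz}(X) \tag{18}$$

Inequalities (16)–(18) give

$$\vartheta\ge\frac{\theta m^2}{K\operatorname{nnz}(X)} \tag{19}$$

This proves (11), because $n\le Km$. The statement on hierarchies follows from (5). □

Part (2) needs no assumption from complexity theory. Any family of unsatisfiable formulas gives explicit matrices for which it holds.

### 3.6. Consequences for the set-up phase

The usual estimate for the work of conjugate gradients with the preconditioner (3) is, for the matrices above, proportional to

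$$W(B)=\operatorname{nnz}(X)\sqrt{\kappa(B^{-1}A)}$$

Let $1\le\theta\le n^2$. If $\varphi$ is satisfiable, then $W(B_{\mathcal H})=O(n)$. Otherwise, (11) and $\operatorname{nnz}(X)\ge n$ give

$$W(B)\ge\beta n\sqrt\theta \tag{20}$$

for every triangular preconditioner, the case $\operatorname{nnz}(X)>\beta n^2$ being trivial. Up to a constant factor, (20) is attained by $B=I$.

For $\theta=n^2$, the ratio between the two cases is of order $n$. No larger ratio is possible, because $W\ge n$ always holds and the exact Cholesky factorization has $W\le n^2$.

*Corollary 7*

Assume P ≠ NP, and fix an integer $c\ge1$. No polynomial time algorithm performs any one of the following tasks for all matrices of Theorem 4(1).

(1) For $\theta=n^2$, find a triangular preconditioner with $W(B)\le\beta n^2/2$.

(2) For $\theta=n^{4c+4}$, find a hierarchy of size at most $\beta n^2$ such that $\Lambda\prod_\ell(1-\hat\gamma_\ell^2)^{-1}\le n^c$.

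(3) For $\theta=n^{4c+4}$, find a hierarchy of size at most $\beta n^2$ that admits a cycle with $\nu\le n^c$ and $\|E\|_A\le1-n^{-c}$, either of HBMG type, or of AMG type with $\mu\le n^c$.

*Proof*

Given $\varphi$, run the algorithm on the associated matrix for its allotted time. The extreme eigenvalues of a positive definite rational pencil can be computed to any fixed relative accuracy in polynomial time, by bisection with exact definiteness tests. We can therefore estimate $W(B)$ or $\tau(\mathcal H)$ for the output.

In the first task, (20) shows that this decides whether $\varphi$ is satisfiable. In the other two, a successful output has $\tau(\mathcal H)\le48n^{4c+2}$, by Lemma 1 and $L+1\le2n$. If $\varphi$ is unsatisfiable, every hierarchy of the permitted size has $\tau(\mathcal H)\ge\theta/n=n^{4c+3}$. As $n$ may be assumed large, this again decides satisfiability. □

For a suitable $c$, the second task would be achieved by any hierarchy of that size with $O(\log n)$ levels on which the two conditions of [5] hold uniformly.

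### 3.7. Three-dimensional grids

The graph of $A$ contains an expander, unlike that of a typical discretized problem. The difficulty nevertheless persists for local couplings.

By a *block seven-point matrix* of order $N$, we mean one whose unknowns lie on a cubic grid of side $O(N^{1/3})$, boundedly many per point, and are coupled only at equal or adjacent points. Nested dissection gives an exact Cholesky factor of such a matrix with $O(N^{4/3})$ non-zeros [22].

*Theorem 8 (hardness on three-dimensional grids)*

There are absolute constants $K,\beta>0$ such that, from a formula $\varphi$ and an integer $\theta\ge1$, one can construct in polynomial time a symmetric positive definite block seven-point matrix $A^\sharp$ with the following properties. Its order $N$ does not depend on $\theta$, and $\kappa(A^\sharp)\le K\theta N^{2/3}$. Moreover:

(1) If $\varphi$ is satisfiable, there is a hierarchy with $O(\log N)$ levels such that $|\mathcal H|\le KN$, $\sum_\ell\operatorname{nnz}(A^\sharp_\ell)\le KN$ and $\kappa(B_{\mathcal H}^{-1}A^\sharp)\le K$.

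(2) If $\varphi$ is not satisfiable, every triangular preconditioner with $\operatorname{nnz}(X)\le\beta N^{4/3}$ has $\kappa(B^{-1}A^\sharp)\ge\theta/N$. Likewise, every hierarchy with $|\mathcal H|\le\beta N^{4/3}$ has $\tau(\mathcal H)\ge\theta/N$.

*Proof*

We use a layout of the kind introduced in [23]. Let $b=\lceil\sqrt{2n}\,\rceil$, and place the columns and rows of $H$ at distinct points of a $b\times b$ grid at height 0. For each $H_{ri}\ne0$, take a route from $i$ to $r$ that goes up, then parallel to the $x$ axis, then parallel to the $y$ axis, and then down.

Give different heights to two routes whenever their starting points have the same $y$ coordinate, or their end points have the same $x$ coordinate. Each route is restricted by $O(b)$ others, so a greedy choice uses only heights between $b$ and $Kb$. Each grid point then lies on boundedly many routes.

Let $g$ be the smallest power of two not less than the longest route. Spread new unknowns $y_{ri}(1),\dots,y_{ri}(g)$ evenly along each route, with the last one at $r$, and set $y_{ri}(0)=u_i$. Then $N=\Theta(m^{3/2})$. Define $A^\sharp$ by the quadratic form

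$$a^\sharp(\mathbf u,\mathbf y)=\|\mathbf u\|^2+\theta\sum_r\Big(\sum_iH_{ri}\,y_{ri}(g)\Big)^2+\theta g\sum_{H_{ri}\ne0}\ \sum_{l=1}^g\big(y_{ri}(l)-y_{ri}(l-1)\big)^2$$

By the Cauchy–Schwarz inequality,

$$\theta\sum_{H_{ri}\ne0}\max_l\big(y_{ri}(l)-u_i\big)^2\le a^\sharp(\mathbf u,\mathbf y),\qquad \mathbf u^TA\mathbf u\le Ka^\sharp(\mathbf u,\mathbf y) \tag{21}$$

The eigenvalues of $A^\sharp$ thus lie between $1/(Kg)$ and $K\theta g$, which bounds $\kappa(A^\sharp)$. If $Z$ copies each $u_i$ along all routes starting at $i$, then $Z^TA^\sharp Z=A$.

Suppose that $\varphi$ is satisfiable. Take the $y_{ri}(l)$ with odd $l$ as fine unknowns and interpolate them linearly. The fine block is diagonal and the C.B.S. constant is 0. The coarse matrix has the same form, with $g/2$ in place of $g$. Repeat until $g=1$, and then interpolate by $y_{ri}(1)=u_i$.

For $g=1$, the form $a^\sharp$ is equivalent to $\mathbf u^TA\mathbf u+\theta\sum(y_{ri}(1)-u_i)^2$, and the next coarse matrix is $A$. Appending the hierarchy of Theorem 4(1) proves the first statement.

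Suppose now that $\varphi$ is not satisfiable. Let $\rho$ send the unknowns $u_i$ and $y_{ri}(l)$ to $i$. Follow the proof of Theorem 4(2), choosing an initial segment $C^\sharp$ such that $C=\rho(C^\sharp)$ has exactly $\lceil2\eta m\rceil$ open constraints. Let $\mathbf w(\mathbf z)$ agree with $Z\mathbf u(\mathbf z)$ on $C^\sharp$, and extend it by forward substitution.

Inequality (16) is unchanged. Inequality (18) follows by using the vectors $Z\mathbf v^{(i)}$, where Lemma 6(2) is applied to $\rho(S_i)$.

To recover (17), let $\bar{\mathbf u}$ be the $\mathbf u$ part of $\mathbf w$. Let $\mathbf u'$ equal $\mathbf u(\mathbf z)$ on $C$ and $\bar{\mathbf u}$ elsewhere. For each $i\in C$, some entry of $\mathbf w$ in $\rho^{-1}(i)$ equals $u'_i$. Hence (21) gives $\theta\|\mathbf u'-\bar{\mathbf u}\|^2\le a^\sharp(\mathbf w)$. With Lemma 6(1) and (21) again,

$$\theta\|\mathbf z\|^2\le\theta\|H\mathbf u'\|^2\le Ka^\sharp(\mathbf w)$$

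Thus (19) holds whenever $\operatorname{nnz}(X)\le\sigma m^2/4$. Since $m^2=\Theta(N^{4/3})$, it gives $\vartheta\ge\theta$ for $\beta$ small enough. Dividing by $N$ proves the second statement. □

Take $\theta=N^{c+2}$ with $c$ fixed. Then, unless P = NP, a polynomial time set-up cannot guarantee a triangular preconditioner with condition number at most $N^c$ and asymptotically less storage than nested dissection. This is so even when an optimal hierarchy is known to exist.

### 3.8. The role of the fine/coarse form

The identity block in (2) is essential to these results. Without it, the matrices of Theorem 4 are easy to precondition.

*Proposition 9*

For every $\varphi$, one can construct in polynomial time a matrix $G$, with boundedly many non-zeros per row and column, such that

$$\kappa\big((\theta^{-1}I+GG^T)A\big)\le K\qquad\text{for all }\theta\ge1$$

*Proof*

Define $\mathbf f'_e$ like $\mathbf f_e$, using the other end $o'$ of $e$. Let the columns of $G$ be the vectors $\mathbf f'_e-\mathbf f_e$ and, for each constraint $j$, the vector

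$$\sum_{o\text{ option of }j}\boldsymbol\delta_o+\sum_{e:\ j\in\mathcal N(e)}\mathbf f_e$$

Then $HG=0$. The functionals $u_{e,o'}$ and $s_{o_j}$ form a bounded left inverse of $G$. The vectors $\mathbf f_e$ and $\boldsymbol\delta_o$, where $o$ is not a first option, form a bounded right inverse $Y$ of $H$. By counting dimensions, the columns of $G$ span the kernel of $H$.

Hence every $\mathbf u$ can be written as $\mathbf y+G\mathbf z$, with $\mathbf y=YH\mathbf u$ and

$$\theta\|\mathbf y\|^2+\|\mathbf z\|^2\le K\,\mathbf u^TA\mathbf u$$

Conversely, $\|\mathbf y+G\mathbf z\|_A^2\le K(\theta\|\mathbf y\|^2+\|\mathbf z\|^2)$ for all $\mathbf y$ and $\mathbf z$. The result follows because $\mathbf u^T(\theta^{-1}I+GG^T)^{-1}\mathbf u$ is the minimum of $\theta\|\mathbf y\|^2+\|\mathbf z\|^2$ over all such decompositions. □

## 4. CONCLUSIONS

The comparison in [5] reduces the efficiency of five two-level schemes to two conditions on the partitioning and the interpolation. These conditions can be checked in polynomial time. Unless P = NP, they cannot in general be achieved in polynomial time with sparse interpolation, even when a single coarsening step would suffice. Allowing more levels, polynomially worse constants and up to $\beta n^2$ interpolation weights does not help.

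This is a worst case statement. It does not conflict with the guarantees available for diagonally dominant matrices [9], and we have not proved it for scalar diffusion equations. Interpolation is charged by its non-zeros as a matrix, so we do not bound the cost of schemes that apply a dense interpolation implicitly through inner solves. For cycles that also relax coarse unknowns, the bound depends on the scaled weights through $\mu$.

Finally, Proposition 9 shows where the difficulty lies for these matrices. A good sparse coarse space is readily available. What is hard is to find one that is parametrized by a subset of the original unknowns.

## APPENDIX A

The following estimate uses the standard energy identity for product iterations [24].

*Lemma A.1*

Let $T_1,\dots,T_r$ be $A$-self-adjoint with eigenvalues in $[0,\frac32]$, and let $E=(I-T_r)\cdots(I-T_1)$. If $\|\mathbf x\|_A=1$, then

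$$\|E\mathbf x\|_A^2\ge1-8\sum_{i=1}^r(T_i\mathbf x,\mathbf x)_A$$

*Proof*

Let $\mathbf x_0=\mathbf x$, $\mathbf x_i=(I-T_i)\mathbf x_{i-1}$ and $\varepsilon=1-\|\mathbf x_r\|_A^2$. On the one hand,

$$\varepsilon=\sum_i\big((2T_i-T_i^2)\mathbf x_{i-1},\mathbf x_{i-1}\big)_A\ge\tfrac12\sum_i(T_i\mathbf x_{i-1},\mathbf x_{i-1})_A$$

On the other hand, by the Cauchy–Schwarz inequality,

$$\varepsilon\le2(\mathbf x,\mathbf x-\mathbf x_r)_A=2\sum_i(\mathbf x,T_i\mathbf x_{i-1})_A\le2\Big(\sum_i(T_i\mathbf x,\mathbf x)_A\Big)^{1/2}(2\varepsilon)^{1/2}$$

This gives the stated bound. □

## REFERENCES

1. Ruge JW, Stüben K. Algebraic multigrid (AMG). In *Multigrid Methods*, McCormick SF (ed.). SIAM: Philadelphia, 1987; 73–130.
2. Bank RE, Dupont TF, Yserentant H. The hierarchical basis multigrid method. *Numerische Mathematik* 1988; **52**:427–458.
3. Axelsson O, Vassilevski PS. Algebraic multilevel preconditioning methods, II. *SIAM Journal on Numerical Analysis* 1990; **27**:1569–1590.
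4. Chow E, Vassilevski PS. Multilevel block factorizations in generalized hierarchical bases. *Numerical Linear Algebra with Applications* 2003; **10**:105–127.
5. Notay Y. Algebraic multigrid and algebraic multilevel methods: a theoretical comparison. *Numerical Linear Algebra with Applications* 2005; **12**:419–451.
6. Brandt A. General highly accurate algebraic coarsening. *Electronic Transactions on Numerical Analysis* 2000; **10**:1–20.
7. Falgout RD, Vassilevski PS. On generalizing the algebraic multigrid framework. *SIAM Journal on Numerical Analysis* 2004; **42**:1669–1693.
8. Brannick J, Cao F, Kahl K, Falgout RD, Hu X. Optimal interpolation and compatible relaxation in classical algebraic multigrid. arXiv:1703.10240, 2017.
9. Lee YT, Peng R, Spielman DA. Sparsified Cholesky solvers for SDD linear systems. arXiv:1506.08204, 2015.
10. MacLachlan S, Saad Y. A greedy strategy for coarse-grid selection. *SIAM Journal on Scientific Computing* 2007; **29**:1825–1853.
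11. Chickering DM, Heckerman D, Meek C. Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research* 2004; **5**:1287–1330.
12. Yannakakis M. Computing the minimum fill-in is NP-complete. *SIAM Journal on Algebraic and Discrete Methods* 1981; **2**:77–79.
13. Cao Y, Sandeep RB. Minimum fill-in: inapproximability and almost tight lower bounds. arXiv:1606.08141, 2016.
14. Agrawal A, Klein PN, Ravi R. Cutting down on fill using nested dissection: provably good elimination orderings. In *Graph Theory and Sparse Matrix Computation*. Springer, 1993; 31–55.
15. Arora S, Lund C, Motwani R, Sudan M, Szegedy M. Proof verification and the hardness of approximation problems. *Journal of the ACM* 1998; **45**:501–555.
16. Raz R. A parallel repetition theorem. *SIAM Journal on Computing* 1998; **27**:763–803.
17. Feige U. A threshold of ln n for approximating set cover. *Journal of the ACM* 1998; **45**:634–652.
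18. Capalbo M, Reingold O, Vadhan S, Wigderson A. Randomness conductors and constant-degree lossless expanders. *Proceedings of the 34th ACM Symposium on Theory of Computing*, 2002; 659–668.
19. Feige U, Goldwasser S, Lovász L, Safra S, Szegedy M. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM* 1996; **43**:268–292.
20. Berinde R, Gilbert AC, Indyk P, Karloff H, Strauss MJ. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Proceedings of the 46th Allerton Conference*, 2008; 798–805.
21. Alekhnovich M, Hirsch EA, Itsykson D. Exponential lower bounds for the running time of DPLL algorithms on satisfiable formulas. *Journal of Automated Reasoning* 2005; **35**:51–72.
22. Lipton RJ, Rose DJ, Tarjan RE. Generalized nested dissection. *SIAM Journal on Numerical Analysis* 1979; **16**:346–358.
23. Kolmogorov AN, Barzdin YaM. On the realization of networks in three-dimensional space. *Problemy Kibernetiki* 1967; **19**:261–268.
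24. Xu J. Iterative methods by space decomposition and subspace correction. *SIAM Review* 1992; **34**:581–613.
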